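# A SHORT PROOF OF THE LIMIT THEOREM FOR EXPONENTIAL FAMILIES ON PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the exponential family on $S_n$ with sufficient statistic $\sum_i f(i/n,\pi(i)/n)$, where $f$ is continuous on the unit square, Mukherjee found the limit of the scaled log normalizing constant and the limit of the random permutation. Both results are proved here without large deviation theory and without counting permutations. The proof rests on two entropy inequalities, valid for every $n$, which follow from Jensen's inequality and the variance of a binomial distribution. For Lipschitz $f$ it gives an explicit error bound. The same inequalities also yield the large deviation principle for a uniformly random permutation.

## 1. Introduction

Write $S_n$ for the group of permutations of $\{1,\dots,n\}$, $\mathbb P_n$ for the uniform distribution on $S_n$, and $T:=[0,1]^2$. A continuous function $f:T\to\mathbb R$ and a parameter $\theta\in\mathbb R$ define the model

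$$\mathbb Q_{n,f,\theta}(\pi)=\exp\Big(\theta\sum_{i=1}^n f(i/n,\pi(i)/n)-Z_n(f,\theta)\Big),\qquad \pi\in S_n,$$

where $Z_n(f,\theta)$ is the log normalizing constant. The choices $f=-|x-y|$ and $f=-(x-y)^2$ give the Mallows models for the foot rule and for Spearman's rank correlation. The main theorem of Mukherjee [M, Theorem 1.4] describes $Z_n(f,\theta)$ and a typical sample from $\mathbb Q_{n,f,\theta}$ for large $n$. This paper gives a short, direct proof of that theorem.

### 1.1. Permutations, measures and entropy

Let $\mathcal P(T)$ be the set of Borel probability measures on $T$, and write $\mu(g):=\int g\,d\mu$. With the topology of weak convergence, $\mathcal P(T)$ is compact and is metrized by

$$d(\mu,\nu):=\sup\{|\mu(g)-\nu(g)| : g \text{ is 1-Lipschitz for the Euclidean distance}\}$$

(see [Du, Chapter 11]). The measures whose two marginals are uniform on $[0,1]$ form a closed convex subset $\mathcal U$. It contains the Lebesgue measure $u$.

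**Definition 1.1.** For $\pi\in S_n$ set

$$L_0(\pi):=\frac1n\sum_{i=1}^n\delta_{(i/n,\,\pi(i)/n)}.$$

Let $L(\pi)\in\mathcal U$ be obtained by spreading each atom uniformly over the square of side $1/n$ that has the atom as its upper right corner.

Following [HKMRS], a sequence $\pi_n\in S_n$ converges to $\mu$ if $L(\pi_n)\to\mu$ weakly. One may equally use $L_0$, because

$$d(L(\pi),L_0(\pi))\le \sqrt2/n. \tag{1.1}$$

For probability measures $\mu,\nu$ on a common space, the Kullback–Leibler divergence $D(\mu\|\nu)$ equals $\int\log\frac{d\mu}{d\nu}\,d\mu$ if $\mu\ll\nu$, and $\infty$ otherwise. It is nonnegative by Jensen's inequality. Since $t\log t$ is strictly convex, so is $D(\cdot\|u)$ on the set where it is finite. The only other fact quoted about the divergence is that $D(\cdot\|u)$ is lower semicontinuous on $\mathcal P(T)$ [DE, Lemma 1.4.3].

### 1.2. Main results

The first theorem is [M, Theorem 1.4], with an error bound added in the Lipschitz case.

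**Theorem 1.2.** *Let $f:T\to\mathbb R$ be continuous and let $\theta\in\mathbb R$.*

*(a) One has*

$$\lim_{n\to\infty}\frac{Z_n(f,\theta)-\log n!}{n}=\sup_{\mu\in\mathcal U}\{\theta\mu(f)-D(\mu\|u)\}.$$

*If $f$ is $K$-Lipschitz, then for every $n$ the $n$-th term differs from the limit by at most $|\theta|K/\sqrt n$.*

*(b) The supremum is attained at a unique $\mu_{f,\theta}\in\mathcal U$. If $\pi_n$ has law $\mathbb Q_{n,f,\theta}$, then $L(\pi_n)$ and $L_0(\pi_n)$ converge weakly in probability to $\mu_{f,\theta}$.*

In [M] this is deduced from the following large deviation principle, due to Trashorras [T] and stated in this form in [M, Theorem 2.1 and Corollary 2.3]. Here it is not needed for Theorem 1.2, and comes out as a second consequence of the same lemma.

**Theorem 1.3.** *Set $I(\mu):=D(\mu\|u)$ for $\mu\in\mathcal U$, and $I(\mu):=\infty$ otherwise. Let $L_*$ be either $L$ or $L_0$. For every closed $F$ and open $G$ in $\mathcal P(T)$,*

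$$\limsup_{n\to\infty}\frac1n\log\mathbb P_n(L_*\in F)\le-\inf_F I,\qquad \liminf_{n\to\infty}\frac1n\log\mathbb P_n(L_*\in G)\ge-\inf_G I.$$

*The level sets of $I$ are compact. For $L_*=L$ the same statements hold on $\mathcal U$ with its relative topology.*

**Remark 1.4.** The proof in [M] counts permutations with given occupation numbers on a $k\times k$ grid and applies Stirling's formula. It then builds a large deviation principle from a base of the weak topology, identifies the rate function as $k\to\infty$, and applies Varadhan's lemma. Another proof of Theorem 1.3 is given in [KKRW].

The shortest earlier route known to me is that of [BDMW], which covers the more general case of permutations induced by i.i.d. points with continuous marginals. It starts from Sanov's theorem and contracts along a map that is not everywhere continuous. The resulting rate function is an infimum, which must be evaluated before Varadhan's lemma gives Theorem 1.2.

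The proof below uses no grid, no Sanov theorem, no contraction principle and no Varadhan lemma. It addresses only the leading order of $Z_n(f,\theta)$. For finer asymptotics, under various hypotheses, see [Tr] and [DLP].

**Remark 1.5.** The closest predecessor of the method is Starr [S, Sections 4 and 7]. He lifts the Mallows model with Kendall's tau to $n$ points in $T$, and observes that the vector of abscissae and the vector of ordinates each remain i.i.d. The lifted energy in that model is a pair interaction, so the mean field theorem of [FSV], which rests on de Finetti's theorem, applies.

The other two ingredients are also classical. Comparing an exchangeable law with the product of its marginals is standard in mean field theory, and Csiszár [Cs] applied it to conditioned laws to prove Sanov-type bounds. Replacing normalized ranks by the underlying uniform variables is a basic device for rank statistics [H]. What is added here is to apply the lift to an *arbitrary* law on $S_n$, at fixed $n$. This gives Lemma 2.3, which takes the place of the large deviation and mean field theorems.

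### 1.3. Outline

Section 2 proves the two entropy inequalities and Theorem 1.2. Section 3 illustrates the construction on a point mass. The appendix proves Theorem 1.3.

## 2. Proof of the main theorem

Let $W_i=(X_i,Y_i)$, $1\le i\le n$, be the coordinates on $T^n$, and let $M_n:=\frac1n\sum_i\delta_{W_i}$.

**Definition 2.1.** A law $R$ on $T^n$ is *admissible* if each of the vectors $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ is uniform on $[0,1]^n$ under $R$. The dependence between $X$ and $Y$ is arbitrary. Under such a law there are almost surely no ties, so the ranks

$$a_i:=\#\{j:X_j\le X_i\},\qquad b_i:=\#\{j:Y_j\le Y_i\}$$

define a permutation $\Pi\in S_n$ by $\Pi(a_i)=b_i$.

The permutation $\Pi$ does not change when the points are relabelled. If one of $X,Y$ is fixed with distinct entries and the other is uniform on $[0,1]^n$, then one rank vector is fixed and the other is uniform, so $\Pi$ has law $\mathbb P_n$. In particular $u^{\otimes n}(\Pi=\pi)=1/n!$ for every $\pi$.

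**Lemma 2.2.** *If $R$ is admissible, then $\mathbb E_R\,d(L_0(\Pi),M_n)\le n^{-1/2}$.*

*Proof.* Given $X_i=x$, the variable $a_i-1$ is $\mathrm{Bin}(n-1,x)$. Hence

$$\mathbb E_R(a_i-nX_i)^2=\int_0^1\big[(n-1)x(1-x)+(1-x)^2\big]dx=\frac{n+1}{6}\le\frac n2,$$

and the same holds for $b_i-nY_i$. By the Cauchy–Schwarz inequality, $\mathbb E_R|(a_i/n,b_i/n)-W_i|\le n^{-1/2}$. As $L_0(\Pi)=\frac1n\sum_i\delta_{(a_i/n,b_i/n)}$, the average of these $n$ distances is at least $d(L_0(\Pi),M_n)$. ∎

For a law $q$ on $S_n$, write

$$\bar q:=\sum_{\pi\in S_n}q(\pi)L_0(\pi)\in\mathcal P(T).$$

The next lemma passes between laws on $S_n$ and measures in $\mathcal U$, in both directions, without increasing the divergence per point.

**Lemma 2.3.** *Let $n\ge1$.*

*(a) For $\mu\in\mathcal U$, the law $q$ of $\Pi$ under $\mu^{\otimes n}$ satisfies*

$$d(\bar q,\mu)\le n^{-1/2},\qquad D(q\|\mathbb P_n)\le nD(\mu\|u).$$

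*(b) For every law $q$ on $S_n$ there is $\nu_q\in\mathcal U$ such that*

$$d(\bar q,\nu_q)\le n^{-1/2},\qquad nD(\nu_q\|u)\le D(q\|\mathbb P_n).$$

*Proof.* Suppose that under an admissible law $R$ the permutation $\Pi$ has law $q$, and every $W_i$ has law $\nu$. For 1-Lipschitz $g$, Lemma 2.2 gives

$$|\bar q(g)-\nu(g)|=\big|\mathbb E_R[L_0(\Pi)(g)-M_n(g)]\big|\le n^{-1/2}. \tag{2.1}$$

(a) The law $\mu^{\otimes n}$ is admissible, so (2.1) gives the first bound. For the second, one may assume $D(\mu\|u)<\infty$. Let $\rho$ be the density of $\mu^{\otimes n}$. Then $n!\,q(\pi)$ is the average of $\rho$ over the set $\{\Pi=\pi\}$, which has volume $1/n!$. By Jensen's inequality for $t\log t$,

$$q(\pi)\log\big(n!\,q(\pi)\big)\le\int_{\{\Pi=\pi\}}\rho\log\rho\;du^{\otimes n}.$$

Summing over $\pi$ gives $D(q\|\mathbb P_n)\le D(\mu^{\otimes n}\|u^{\otimes n})=nD(\mu\|u)$.

(b) Let $R$ have density $r:=n!\,q(\Pi)$ with respect to $u^{\otimes n}$. If one of $X,Y$ is fixed with distinct entries, the integral of $r$ over the other is $\sum_\pi q(\pi)=1$. Thus $R$ is an admissible probability law, and under it $\Pi$ has law $q$.

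Since $r$ is invariant under relabelling of the points, all the $W_i$ have the same law $\nu_q\in\mathcal U$, and (2.1) gives the first bound. This law has a density $h\le n!$. So $h(W_i)>0$ holds $R$-almost surely, and $\log h(W_i)$ is $R$-integrable because $h\log h$ is bounded. Therefore

$$0\le D(R\|\nu_q^{\otimes n})=\mathbb E_R\log r-\sum_{i=1}^n\mathbb E_R\log h(W_i)=D(q\|\mathbb P_n)-nD(\nu_q\|u).\qquad∎$$

*Proof of Theorem 1.2.* Replacing $f$ by $\theta f$, assume that $\theta=1$. Put $\mathbb Q_n:=\mathbb Q_{n,f,1}$ and

$$\Lambda_n:=\frac{Z_n(f,1)-\log n!}{n},\qquad J(\mu):=\mu(f)-D(\mu\|u),\qquad \Lambda:=\sup_{\mathcal U}J.$$

Note that $u(f)\le\Lambda\le\max f$. Also put

$$\varepsilon_n:=\sup\{|\mu(f)-\nu(f)|:\mu,\nu\in\mathcal P(T),\ d(\mu,\nu)\le n^{-1/2}\}.$$

The map $\mu\mapsto\mu(f)$ is uniformly continuous on the compact space $\mathcal P(T)$, so $\varepsilon_n\to0$. If $f$ is $K$-Lipschitz, then $\varepsilon_n\le K/\sqrt n$.

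By the definition of the model, $\log(\mathbb Q_n(\pi)/\mathbb P_n(\pi))=nL_0(\pi)(f)-n\Lambda_n$. Hence every law $q$ on $S_n$ satisfies

$$\bar q(f)-\frac1nD(q\|\mathbb P_n)=\Lambda_n-\frac1nD(q\|\mathbb Q_n). \tag{2.2}$$

(a) Given $\mu\in\mathcal U$, take $q$ from Lemma 2.3(a). The left side of (2.2) is at least $J(\mu)-\varepsilon_n$, and the right side is at most $\Lambda_n$. So $\Lambda-\varepsilon_n\le\Lambda_n$.

For an arbitrary $q$, Lemma 2.3(b) bounds the left side of (2.2) above by $J(\nu_q)+\varepsilon_n$. That is,

$$J(\nu_q)\ge\Lambda_n-\varepsilon_n-\frac1nD(q\|\mathbb Q_n). \tag{2.3}$$

The choice $q=\mathbb Q_n$ gives $\Lambda\ge\Lambda_n-\varepsilon_n$. Thus $|\Lambda_n-\Lambda|\le\varepsilon_n$, which proves (a).

(b) On the compact convex set $\mathcal U$, the function $J$ is upper semicontinuous, and it is strictly concave where finite. So it has a unique maximizer $\mu_*$. Any sequence $\nu_n\in\mathcal U$ with $J(\nu_n)\to\Lambda$ converges to $\mu_*$, since each of its limit points is a maximizer.

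Fix a continuous function $g$ and $\delta>0$, and let

$$A_n:=\{\pi\in S_n:L_0(\pi)(g)\ge\mu_*(g)+\delta\}.$$

Suppose that $\mathbb Q_n(A_n)\ge c>0$ along a subsequence, and along it set $q_n:=\mathbb Q_n(\cdot\mid A_n)$. Then

$$D(q_n\|\mathbb Q_n)=-\log\mathbb Q_n(A_n)\le\log(1/c),$$

so (2.3) and part (a) give $J(\nu_{q_n})\to\Lambda$. Hence $\nu_{q_n}\to\mu_*$, and by Lemma 2.3(b) also $\bar q_n\to\mu_*$. This is impossible, because $q_n$ is supported on $A_n$ and so $\bar q_n(g)\ge\mu_*(g)+\delta$.

Therefore $\mathbb Q_n(A_n)\to0$. Every weak neighbourhood of $\mu_*$ contains a finite intersection of sets of the form $\{\mu:\mu(g)<\mu_*(g)+\delta\}$, so $L_0(\pi_n)\to\mu_*$ in probability. By (1.1) the same holds for $L(\pi_n)$. ∎

## 3. An example

This example is not used in the proofs, but it shows why the passage to $T^n$ matters. Let $q$ be the point mass at $\pi\in S_n$. The obvious candidate for $\nu_q$ is $L(\pi)$, and it fails:

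$$nD(L(\pi)\|u)=n\log n,\qquad D(q\|\mathbb P_n)=\log n!.$$

The first quantity exceeds the second by $n-o(n)$, which is exactly the scale of Theorem 1.2. Since uniform order statistics are independent of the ranks, the proof of Lemma 2.3(b) produces instead

$$\nu_q=\frac1n\sum_{i=1}^n\beta_i\otimes\beta_{\pi(i)},\qquad \beta_i:=\mathrm{Beta}(i,n+1-i).$$

This is the empirical beta copula of [SST]. It smooths $\pi$ at scale $n^{-1/2}$ rather than $n^{-1}$. The extra smoothing disappears in the weak limit, yet it makes the entropy inequality hold with no error term.

## 4. Appendix: Proof of Theorem 1.3

Since $\mathcal U$ is closed, $I$ is lower semicontinuous on the compact space $\mathcal P(T)$, and so its level sets are compact. Write $B(\mu,\delta)$ for an open $d$-ball. Such balls are convex.

*Upper bound.* Fix a real number $c<\inf_FI$. For each $\mu\in F$ there is $\delta=\delta_\mu>0$ such that $I>c$ on $B(\mu,2\delta)$, and finitely many of the balls $B(\mu,\delta_\mu)$ cover $F$.

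For one of these balls let $A:=\{\pi\in S_n:L_*(\pi)\in B(\mu,\delta)\}$. If $A$ is nonempty, put $q:=\mathbb P_n(\cdot\mid A)$. Convexity, (1.1) and Lemma 2.3(b) give

$$d(\nu_q,\mu)\le\delta+\sqrt2/n+n^{-1/2}<2\delta$$

for large $n$. By Lemma 2.3(b) again,

$$-\log\mathbb P_n(A)=D(q\|\mathbb P_n)\ge nI(\nu_q)>nc.$$

Summing over the finite cover gives $\limsup_n\frac1n\log\mathbb P_n(L_*\in F)\le-c$. Now let $c\uparrow\inf_FI$.

*Lower bound.* Fix $\mu\in G$ with $I(\mu)<\infty$. Let $q_n$ be the law of $\Pi$ under $\mu^{\otimes n}$, and put

$$s_n:=q_n(L_*\in G),\qquad p_n:=\mathbb P_n(L_*\in G).$$

Under $\mu^{\otimes n}$ the law of large numbers gives $M_n\to\mu$ in probability. So $s_n\to1$ by Lemma 2.2 and (1.1), and in particular $p_n>0$ for large $n$. Apply Lemma 2.3(a), and then Jensen's inequality on the event $\{L_*\in G\}$ and on its complement:

$$nI(\mu)\ge D(q_n\|\mathbb P_n)\ge s_n\log\frac{s_n}{p_n}+(1-s_n)\log\frac{1-s_n}{1-p_n}\ge-s_n\log p_n-\log2.$$

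Here a term with coefficient zero is read as zero. It follows that $\liminf_n\frac1n\log p_n\ge-I(\mu)$, and optimizing over $\mu\in G$ gives the lower bound.

Finally, $L$ takes its values in $\mathcal U$, and $I=\infty$ outside $\mathcal U$. The closed subsets of $\mathcal U$ are closed in $\mathcal P(T)$, and its open subsets have the form $G\cap\mathcal U$. The statement on $\mathcal U$ follows. ∎
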